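\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Fair and Efficient Bus Stops on a Line:\\ Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the bus stop model of Bullinger, Elkind, and Latifian, a planner places at most $b$ stops on a line for $n$ travelers, and riding costs $\alpha\in[0,1]$ times as much as walking.
Their main fairness result says that stops at quantiles of the trip endpoints lie in the $2$-core, and provide justified representation if $\alpha=0$.
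We read off both guarantees from one inequality about a single traveler.
For $\alpha<1$, a one-parameter example shows that the factor $2$ is tight for this rule.
The quota $2n/b$ has to be rounded up: with the downward rounding printed in the original paper, the two guarantees hold together on all instances with given $n$ and $b$ if and only if $(2n \bmod b)<2n/b$.
We also shorten the proof that the total travel cost can be minimized in polynomial time.
\end{abstract}

\section{Introduction}

A bus line helps only those travelers who have a stop near both ends of their trip.
When few stops can be built, the planner must therefore decide whose trips to serve.
One natural goal is to minimize the total travel time.
Another is proportionality: a group of travelers should not be able to do better by spending its share of the budget on stops of its own.

\citet{BEL24} formalize both goals for a bus that runs along a single road.
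They achieve the first by dynamic programming.
For the second, they sort the endpoints of all trips and build a stop at regular intervals in this list.
Their main fairness result has three parts: the rule provides justified representation (JR) if riding is free, it approximates the core within a factor of $2$, and this factor is tight (their Theorems~4.2 and~4.5).
The two guarantees have separate proofs, and the one for JR rests on a technical lemma.
In this paper, we show that one short argument gives both.

\subsection{Our Contribution}

Our main contribution is a simpler proof of the fairness guarantees (Theorem~\ref{thm:main}).
The original proof of JR starts from a deviating coalition.
It finds one stop that splits the coalition's origins and another that splits its destinations, selects an agent for each, and applies the lemma to both agents to reach a contradiction.
We instead follow a single agent, move the two ends of their ride to stops that have been built, and bound the change in cost.
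The signs in this bound give the $2$-core for every relative riding cost $\alpha\in[0,1]$, and JR for $\alpha=0$.
The argument also gives a sharper count of deviating agents when $\alpha=0$, and it applies unchanged to trees.
Tightness for $\alpha<1$ follows from an instance in which all agents have the same origin (Proposition~\ref{prop:tight}).

One correction to the statement is needed.
For $n$ agents and budget $b$, the printed algorithm builds a stop after every $\lfloor 2n/b\rfloor$ endpoints.
It can run out of stops too early, and then both guarantees can fail.
We use $\lceil 2n/b\rceil$ and prove the result for all $n$ and $b$.
Our proof also covers the printed algorithm for every pair $(n,b)$ for which its two guarantees are both true (Proposition~\ref{prop:floor}).

Finally, we simplify the proof of the efficiency theorem of \citet[Theorem~3.2]{BEL24}.
We keep their dynamic program, but replace the seven-case analysis behind it with one formula (Lemma~\ref{lem:sum}).

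\subsection{Related Work}

The model and the quantile rule are due to \citet{BEL24}, who adapt JR from approval-based voting \citep{ABC+17} and relate their rule to an algorithm of \citet{PiSk22}.
We reuse two ingredients of their analysis.
The agents who \emph{see} a location $t$ in our proof form the set $C_t$ in their proof for the $2$-core.
Moreover, our rerouting step combines the exchange of stops in that proof with the use of the triangle inequality in their Lemma~4.1.
What we add is to measure both ends of a ride by their distance to the solution.
These distances do not depend on the agent, which turns JR into a by-product of the count for the $2$-core.

The closest later work is by \citet{AGGV26}, who study the problem in general metric spaces.
Their Theorem~1 implies that every proportionally fair clustering of the endpoints, in the sense of \citet{CFLM19}, lies in the $2$-core.
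That reduction is short, but it assumes that riding is free, and its conclusion does not include JR.
They also generalize the quantile rule on the line, and show that JR may be unattainable in general metric spaces.
Rounding the quota up is standard in fair clustering, and our construction for trees is that of \citet{MiSh20}.
For the complexity of cost minimization on other networks, see \citet{DKR+26}.

\section{Model}

We write $[k]=\{1,\dots,k\}$, $z^+=\max\{z,0\}$, $d(x,y)=|x-y|$, and $d(x,S)=\min_{s\in S}d(x,s)$.
Running times count arithmetic operations and comparisons.

Fix $\alpha\in[0,1]$.
An instance consists of a set $V\subseteq\mathbb Q$ of $m$ possible stops, an integer budget $b\ge1$, and a set $N$ of $n\ge 1$ agents.
Agent $i$ has a \emph{type} $(\ell_i,r_i)$, where $\ell_i<r_i$ are points of $V$ called their \emph{terminals}.
Terminals are always counted with multiplicity, so there are $2n$ of them.
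A \emph{solution} is a set $S\subseteq V$, and it is \emph{feasible} if $|S|\le b$.
An agent either walks the whole way or combines two walks with one ride, so their cost is
\[
c_i(S)=\min\Big\{d(\ell_i,r_i),\ \min_{x,y\in S}\big[d(\ell_i,x)+\alpha\, d(x,y)+d(y,r_i)\big]\Big\}.
\]
The \emph{total cost} of $S$ is $\sum_{i\in N}c_i(S)$.
Agent $i$ \emph{prefers} $T$ to $S$ if $c_i(T)<c_i(S)$.

\begin{definition}
A solution $S$ provides \emph{justified representation (JR)} if, for every $T\subseteq V$ with $|T|=2$, fewer than $2n/b$ agents prefer $T$ to $S$.
For $\beta\ge1$, it lies in the \emph{$\beta$-core} if, for every non-empty $T\subseteq V$, fewer than $\beta|T|n/b$ agents prefer $T$ to $S$.
\end{definition}

These are the notions of \citet{BEL24}, stated in terms of the largest coalition that could deviate to $T$.

Our examples use the following observation.
A route of total length $L$, of which $w$ is walked, costs $\alpha L+(1-\alpha)w$, and $L\ge d(\ell_i,r_i)$.
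Hence, for $\alpha<1$,
\begin{equation}\label{eq:door}
\text{if } \{\ell_i,r_i\}\subseteq T \text{ and } \{\ell_i,r_i\}\not\subseteq S, \text{ then $i$ prefers $T$ to $S$.}
\end{equation}

\begin{example}\label{ex:five}
Let $\alpha<1$, $V=\{0,\dots,6\}$, and $b=6$.
There is one agent of type $(0,1)$ and there are four of type $(0,2)$.
By~\eqref{eq:door}, these four prefer $T=\{0,2\}$ to $S=\{0,1\}$.
Since $4\ge 2|T|n/b=10/3$, the solution $S$ is outside the $2$-core and does not provide JR.\hfill$\lhd$
\end{example}

\section{Efficiency}

We first treat cost minimization; Section~\ref{sec:fair} does not depend on this section.
The key fact is that what an agent saves over walking is a sum over pairs of consecutive stops.
For $i\in N$, let
\[
f_i(z)=d(z,\ell_i)-d(z,r_i)-(1+\alpha)z .
\]
This function has slope $1-\alpha\ge0$ on $[\ell_i,r_i]$ and slope $-(1+\alpha)$ elsewhere.

\begin{lemma}\label{lem:sum}
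For every agent $i$ and every non-empty solution $S=\{s_1<\dots<s_k\}$,
\[
d(\ell_i,r_i)-c_i(S)=\sum_{j=1}^{k-1}\big(f_i(s_{j+1})-f_i(s_j)\big)^+ .
\]
\end{lemma}

\begin{proof}
A ride from $x$ to $y$ can beat walking only if $x<y$, $x<r_i$, and $y>\ell_i$, since otherwise the two walks alone have total length at least $r_i-\ell_i$.
Under these conditions, the ride saves
\[
(r_i-\ell_i)-d(\ell_i,x)-\alpha(y-x)-d(y,r_i)=f_i(y)-f_i(x),
\]
and every other pair $x\le y$ has $f_i(y)\le f_i(x)$.
So $d(\ell_i,r_i)-c_i(S)$ is the maximum of $f_i(y)-f_i(x)$ over $x\le y$ in $S$.
This is the largest sum of a possibly empty block of consecutive increments $f_i(s_{j+1})-f_i(s_j)$.
A segment $[s_j,s_{j+1}]$ with a positive increment meets $[\ell_i,r_i]$, so every segment between two such segments lies inside $[\ell_i,r_i]$ and has a non-negative increment.
Thus, one block contains all positive increments and no negative one.
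\end{proof}

\begin{theorem}[\citealp{BEL24}]\label{thm:eff}
For every $\alpha\in[0,1]$, a feasible solution of minimum total cost can be found in time $O(nm^2)$, even if the terminals are not required to lie in $V$.
\end{theorem}

\begin{proof}
For all $x<y$ in $V$, create an arc from $x$ to $y$ of weight $w(x,y)=\sum_{i\in N}(f_i(y)-f_i(x))^+$.
This takes time $O(nm^2)$.
By Lemma~\ref{lem:sum}, whose proof allows arbitrary terminals, we need a heaviest path with at most $b$ vertices.
We may assume that $b\le2n$, because each agent uses at most two stops.
The largest weight $W_k(y)$ of a path that ends at $y$ and has at most $k$ vertices satisfies $W_1(y)=0$ and
\[
W_{k+1}(y)=\max\big(\{0\}\cup\{W_k(x)+w(x,y)\colon x\in V,\ x<y\}\big).
\]
Filling in this table and tracing back from a maximizer of $W_b$ takes time $O(bm^2)\subseteq O(nm^2)$.
\end{proof}

\section{Fairness}\label{sec:fair}

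Throughout this section, $q=\lceil 2n/b\rceil$, so $q-1$ is the largest integer below $2n/b$.
Algorithm~\ref{alg:quantile} is the rule of \citet{BEL24} with quota $q$.

\begin{algorithm}[ht]
\caption{The quantile rule.}\label{alg:quantile}
\begin{algorithmic}
\STATE Sort the terminals as $p_1\le p_2\le\dots\le p_{2n}$
\RETURN $S=\{p_j\colon j\in[2n],\ q \text{ divides } j\}$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

Call a solution $S$ \emph{dense} if every interval that avoids $S$ contains at most $q-1$ terminals.
Since $q\le 2n$, a dense solution is non-empty.

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1]$.
Algorithm~\ref{alg:quantile} returns a feasible and dense solution in time $O(n\log n)$.
For every dense solution $S$ and every non-empty $T\subseteq V$, the number of agents who prefer $T$ to $S$ is
\begin{itemize}
\item[(a)] at most $(q-1)|T|$, and
\item[(b)] at most $(q-1)(|T|-1)$ if $\alpha=0$.
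\end{itemize}
In particular, $S$ lies in the $2$-core, and it provides JR if $\alpha=0$.
\end{theorem}

\begin{proof}
After sorting, the algorithm picks $\lfloor 2n/q\rfloor\le b$ entries of the list, including one out of any $q$ consecutive entries.
So its output is feasible and dense.

Let $S$ be dense.
An agent \emph{sees} a point $t$ if the closed segment between $t$ and one of their terminals avoids $S$.
For fixed $t$, the union of all such segments is an interval that avoids $S$, so at most $q-1$ agents see $t$.

Suppose that $i$ prefers $T$ to $S$.
Then their cheapest route under $T$ beats walking, so it includes a ride between distinct stops $x,y\in T$.
We move each end $t\in\{x,y\}$ of this ride, in turn, to a stop in $S$.
\begin{itemize}
\item If $i$ sees $t$, move it to a nearest stop in $S$.
The walk and the ride each grow by at most $d(t,S)$, which adds at most $(\alpha+1)\,d(t,S)$ to the cost.
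\item Otherwise, the walk at this end contains some $s\in S$, and we move $t$ to $s$.
The walk shrinks by $d(t,s)$ and the ride grows by at most $d(t,s)$, which adds at most $(\alpha-1)\,d(t,s)\le(\alpha-1)\,d(t,S)$ to the cost.
\end{itemize}
The result is a route under $S$.
Therefore,
\begin{equation}\label{eq:key}
0<c_i(S)-c_i(T)\le(\alpha\pm1)\,d(x,S)+(\alpha\pm1)\,d(y,S),
\end{equation}
where each sign is a plus exactly if $i$ sees the stop in question.

The signs cannot both be minus, so $i$ sees a stop in $T$.
This proves~(a).
For~(b), fix a stop $t_0\in T$ that minimizes $d(t_0,S)$.
If $t_0$ were the only stop in $T$ that $i$ sees, the right-hand side of~\eqref{eq:key} would be $d(t_0,S)-d(t,S)\le0$, where $t$ is the other end of the ride.
So $i$ sees a stop in $T\setminus\{t_0\}$, which proves~(b).

As $q-1<2n/b$, part~(a) gives the $2$-core, and part~(b) with $|T|=2$ gives JR.
\end{proof}

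The proof of (a) and (b) never distinguishes left from right, so it also works for branching roads.
Suppose that $V$ is the vertex set of a tree with positive edge lengths, $d$ is the distance in the tree, and each agent has two distinct terminals in $V$.
Costs are given by the same formula as before.

\begin{corollary}
On a tree, one can compute in polynomial time a feasible solution that lies in the $2$-core for every $\alpha\in[0,1]$ and provides JR for $\alpha=0$.
\end{corollary}

\begin{proof}
Following \citet{MiSh20}, root the tree.
While at least $q$ terminals remain, take a deepest vertex whose remaining subtree contains at least $q$ terminals, add it to $S$, and delete that subtree.
There are at most $2n/q\le b$ rounds, and at least one.
Each component of the original tree minus $S$ is either the remaining subtree of a child of a chosen vertex or the part left at the end, so it contains at most $q-1$ terminals.
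The proof of Theorem~\ref{thm:main} now applies, with paths in place of segments and connected sets in place of intervals.
\end{proof}

\subsection{Limitations}

We next prove that the factor $2$ is tight.
Our instance is a simplification of the one by \citet{BEL24}, obtained by merging all left terminals.

\begin{proposition}\label{prop:tight}
For all $\alpha\in[0,1)$ and $\epsilon\in(0,1]$, there is an instance in which $b$ divides $2n$ and the output of Algorithm~\ref{alg:quantile} is outside the $(2-\epsilon)$-core.
\end{proposition}

\begin{proof}
Take an integer $k\ge4/\epsilon$, and let $V=\{0,\dots,2k\}$, $n=k^2$, and $b=2k$, so that $q=k$.
For each $j\in[k]$, there are $k-1$ agents of type $(0,2j-1)$ and one of type $(0,2j)$.
The algorithm returns $S=\{0,2,4,\dots,2k\}$.
By~\eqref{eq:door}, the $k(k-1)$ agents with an odd destination prefer $T=\{0\}\cup\{1,3,\dots,2k-1\}$, and
\[
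k(k-1)=\Big(2-\frac4{k+1}\Big)\,|T|\,\frac nb\ \ge\ (2-\epsilon)\,|T|\,\frac nb .\qedhere
\]
\end{proof}

For $\alpha=0$, this instance attains the bound in Theorem~\ref{thm:main}(b) exactly.

It remains to discuss the rounding.
Write $2n=bh+\rho$ with $h=\lfloor2n/b\rfloor$ and $0\le\rho<b$.
The algorithm printed by \citet{BEL24} selects, for each $k\in[b]$, the smallest $v\in V$ such that $(-\infty,v]$ contains at least $kh$ terminals.
We call it the \emph{floor rule}.
It agrees with Algorithm~\ref{alg:quantile} if $\rho=0$, so Proposition~\ref{prop:tight} applies to it as well.
In general, however, it may leave $\rho$ terminals beyond its last stop.
In Example~\ref{ex:five}, it returns $\{0,1\}$, which violates both guarantees, whereas Algorithm~\ref{alg:quantile} returns $\{0,1,2\}$.

\begin{proposition}\label{prop:floor}
Fix $n$ and $b$.
If $\rho<2n/b$, the floor rule always returns a feasible and dense solution, which therefore has the guarantees of Theorem~\ref{thm:main}.
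If $\rho\ge2n/b$, there is an instance with $n$ agents and budget $b$ on which its output violates JR for every $\alpha\in[0,1)$.
\end{proposition}

\begin{proof}
Suppose that $\rho<2n/b$.
Then $\rho\ne 2n$, so $h\ge1$ and the rule returns $\{p_h,p_{2h},\dots,p_{bh}\}$.
Every maximal run of skipped indices has length $h-1$ or $\rho$.
Both numbers are below $2n/b$, so the output is dense.

Now suppose that $\rho\ge2n/b$, and let $V=\{0,1,2\}$.
If $h\ge1$, then $\rho<b\le bh=2n-\rho$, so $\rho<n$.
Take $\rho$ agents of type $(0,2)$ and $n-\rho$ agents of type $(0,1)$.
Exactly $bh$ terminals lie in $\{0,1\}$, so the rule builds no stop at $2$.
If $h=0$, then $b>2n\ge2$ and the rule returns $\{0\}$; in this case, give all $n$ agents type $(0,2)$.
In both cases, at least $2n/b$ agents have type $(0,2)$, and they prefer $\{0,2\}$ by~\eqref{eq:door}.
\end{proof}

\section{Conclusion}

Both fairness guarantees of the quantile rule have the same explanation.
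An agent who gains from a deviation must see one of its stops, and each stop is seen by fewer than $2n/b$ agents.
If riding is free, the stop closest to the current solution can be left out of this count.

Inequality~\eqref{eq:key} also shows where the last step needs $\alpha=0$.
If the signs differ and both ends of the ride are at distance $\delta>0$ from $S$, its right-hand side is $2\alpha\delta$.
Indeed, the quantile rule can violate JR for every $\alpha\in(0,1)$ \citep[Proposition~4.4]{BEL24}.
We do not settle the questions, raised in that paper, of whether JR solutions always exist in this range and whether the core (that is, the $1$-core) is always non-empty on the line.

\end{document}
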